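# Decentralized Planning with Submodular Rewards under Common Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Constant-factor guarantees for decentralized planning with monotone submodular rewards rest on transition independence. We determine what remains of them under *common noise*. Agents still do not affect one another's transitions, but all transitions at a step are driven by one hidden disturbance, drawn independently at each step. Rewards depend on local states and actions only. Let $H$ be the horizon, and let the agents' noise have a dependency graph of maximum degree $d-1$. For every fixed $H$, the worst-case ratio between the centralized and the communication-free optimum is $\Theta(d^{H/(H+1)})$, however large the team is. Given a simulator and a reward oracle, a polynomial-time planner attains the ratio $\min\{d+1,\,6d^{H/(H+1)}\}$ for every $H$, up to a small additive error. For coverage rewards and fixed $H$ we also find the leading constant: as $d\to\infty$, the worst-case ratio is $(1+o(1))\,d^{H/(H+1)}/(H+1)$. For horizons much longer than $\log^3 d$, it is $(1+o(1))\,d$.

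## 1 Introduction

Patrol teams, sensor networks and robot fleets often have to act without communicating. Kumar, Varakantham and Kumar (2017) showed that such teams can be planned with a guarantee under two conditions: the joint reward is monotone submodular, and transitions are independent in the sense of Becker et al. (2004). The greedy algorithm (Fisher, Nemhauser and Wolsey 1978) then obtains half of the best decentralized value. Chen et al. (2026) proved the same factor against the best *centralized* policy. Under these conditions, giving up communication costs little.

Transition independence makes two separate demands. Agents must not interfere with one another, and their random outcomes must be unrelated. The second can fail when the first holds: one delay affects all patrols on a rail line, and one current moves all nearby vehicles. Each agent on its own still faces an ordinary MDP. However, the disturbance can push agents together, and it is a submodular reward that penalizes this.

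Earlier work covers two edges of this problem. Sahabandu et al. (2021) give bounds for dynamics that are close to independent. For a single decision by $n$ agents, Fujii (2025) shows that not knowing the other agents' states costs a factor $\Theta(\sqrt n)$ when the states are correlated. For independent states the factor is $e/(e-1)$, by the correlation gap (Agrawal et al. 2012). We know of no corresponding result for sequential problems. The new difficulty is that a centralized controller steers each agent using information about past noise that the agent lacks, and this advantage accumulates over time.

We solve the sequential problem for noise that is independent across time and unaffected by actions. The parameter $d$ bounds the size of the neighborhoods within which noise is shared. Transition independence is the case $d=1$, and $d=n$ allows any correlation among agents. Our contributions are:

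- A polynomial-time, simulation-based planner whose local Markov policies are within a factor $\min\{d+1,\,6d^{H/(H+1)}\}$ of the centralized optimum, up to sampling error. It applies to every monotone submodular reward. At $d=1$ it recovers the 50% guarantee. It also provides an *a posteriori* bound.
- Lower bounds for all communication-free policies, regardless of memory and computation. They show that the exponent $H/(H+1)$ is exact for every fixed $H$, and that $d$ is the right factor for long horizons. Fujii's $\Theta(\sqrt n)$ is the case $H=1$, $d=n$.
- The exact leading constant $1/(H+1)$ for coverage rewards, with $H$ fixed and $d\to\infty$. It is attained when each agent imitates its own part of an optimal centralized policy.

## 2 Background

### 2.1 Common Noise Dec-MDP

A Common Noise Dec-MDP (CN-Dec-MDP) is a tuple

$$\big\langle Ag,\ \{S_i\},\ \{A_i\},\ w,\ \{g_i\},\ R,\ H\big\rangle .$$

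- $Ag=\{1,\dots,n\}$ is the set of agents. Agent $i$ has finite state and action sets $S_i$ and $A_i$. Decisions are made at steps $1,\dots,H$.
- $w=(w^0,\dots,w^{H-1})$ consists of independent, finitely valued random variables.
- $g_i$ gives the dynamics: $s_i^1=g_i^0(w^0)$ and $s_i^{t+1}=g_i^t(s_i^t,a_i^t,w^t)$.
- $R=(R^1,\dots,R^H)$, where each $R^t$ is a monotone submodular function on sets of triples $(i,s,a)$, with $R^t(\emptyset)=0$. At step $t$ the team earns $R^t(\{(i,s_i^t,a_i^t):i\in Ag\})$.

As in Kumar et al. (2017), $R^t$ is defined on all sets of triples, including sets with several triples for one agent. Agent $i$ alone faces an MDP with transition function $T_i^t(s,a,s')=\Pr[g_i^t(s,a,w^t)=s']$.

A *local* policy uses only the agent's own history, together with private or shared random bits that are independent of $w$. A *centralized* policy chooses the joint action at step $t$ from $w^0,\dots,w^{t-1}$ and such random bits. In particular, it knows the joint history. We write $V(\cdot)$ for expected total reward, and $V^{loc}$ and $V^*$ for the optimal local and centralized values.

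Let $\xi_i$ be the noise of agent $i$. It is the random table consisting of $g_i^0(w^0)$ and of $g_i^t(s,a,w^t)$ for all $t,s,a$.

**Definition 1.** *The noise is **$d$-local** if there are sets $N(i)\subseteq\{1,\dots,i-1\}$ such that:*

- *$\xi_i$ is independent of the family $(\xi_j)_{j\in J(i)}$, where $J(i)=\{1,\dots,i-1\}\setminus N(i)$;*
- *each agent belongs to at most $d-1$ of the sets $N(i)$.*

A dependency graph of maximum degree $d-1$ gives $d$-local noise under any numbering of the agents. Every transition independent Dec-MDP with independent starting states has a 1-local representation. Every CN-Dec-MDP is $n$-local, so we may assume $d\le n$.

### 2.2 Monotone Submodularity and Coverage

Call $(i,t,s,a)$ a *node*, and identify a trajectory with its set of nodes. For a set $X$ of nodes, define

$$F(X)=\sum_{t}R^t\big(\{(i,s,a):(i,t,s,a)\in X\}\big),\qquad F(X\mid Y)=F(X\cup Y)-F(Y).$$

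The value of a joint policy is the expectation of $F$ on the union of the agents' trajectories. Since $F$ is monotone and submodular, $F(X\mid Y)$ is nonincreasing in $Y$, and it is nondecreasing and subadditive in $X$. Monotonicity also gives

$$F(X\mid Z)\le F(Y\mid Z)+F(X\mid Y\cup Z).\tag{1}$$

**Definition 2.** *A **coverage reward** is one in which each $R^t$ is a nonnegative combination of functions $X\mapsto\mathbf 1[X\cap C\ne\emptyset]$.*

The patrolling reward of Kumar et al. (2017) pays $1-(1-\epsilon)^m$ per unit value of a target patrolled by $m$ agents. It is a coverage reward: average over a random set $C$ that contains each triple at the target independently with probability $\epsilon$.

## 3 Submodular CN-Dec-MDP

**Definition 3.** *The **price of decentralization** $\Gamma(d,H)$ is the supremum of $V^*/V^{loc}$ over CN-Dec-MDPs with horizon $H$, $d$-local noise, $V^*>0$ and any number of agents. Its restriction to coverage rewards is $\Gamma_{cov}(d,H)$.*

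**Theorem 1.**

*(a) For all $d,H\ge1$,*

$$\frac{d^{H/(H+1)}}{H+1}\ \le\ \Gamma_{cov}(d,H)\ \le\ \Gamma(d,H)\ \le\ \min\{d+1,\ 6d^{H/(H+1)}\}.$$

*(b) For fixed $H$ and $d\to\infty$, $\ \Gamma_{cov}(d,H)=(1+o(1))\,d^{H/(H+1)}/(H+1)$.*

*(c) If $d\to\infty$ and $H/\log^3d\to\infty$, then $\Gamma(d,H)$ and $\Gamma_{cov}(d,H)$ are both $(1+o(1))\,d$.*

The lower bounds are Propositions 1 and 2 below. The upper bounds are Propositions 5 and 7 in Section 4.

Both lower bounds use $d$ agents, so their noise is $d$-local. Their centralized policies need only the current joint state. To bound $V^{loc}$ it suffices to consider deterministic local policies, because the random bits can be fixed without lowering the value.

### 3.1 Short Horizons

**Proposition 1.** $\Gamma_{cov}(d,H)\ge d^{H/(H+1)}/(H+1)$.

**Proof.** Put $\kappa=d^{1/(H+1)}$ and $q=\lceil\kappa\rceil$, and take a set of $M$ labels. A local state is a list of $q$ labels, and an action selects a position in the list. The selected label becomes the agent's *key*. Before step 1, the key of agent $i$ is $i$.

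Each $w^t$ consists of the following independent uniform choices:

- a *common list* of $q-1$ labels;
- for every possible key $v$, a *private label* $z^t(v)$ and a position in $\{1,\dots,q\}$.

An agent with key $v$ moves to the state obtained by inserting $z^t(v)$ into the common list at that position. The only reward is the number of distinct labels selected at step $H$. This is a coverage reward.

The centralized policy selects pairwise distinct labels whenever it can. If the current keys are distinct, the next private labels are distinct with probability at least $1-d^2/M$. Hence $V^*\ge d(1-Hd^2/M)$.

Now fix deterministic local policies. Conditional on $w^0,\dots,w^{t-2}$, an agent's state at step $t$ is a uniformly random list that is independent of the insertion position. The agent therefore selects that position with conditional probability $1/q$. It does so at all $H$ steps with probability $q^{-H}$.

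Otherwise, consider the last step $t$ at which it selects an entry $c$ of the common list. Its final label is $z^{H-1}(\cdots z^t(c)\cdots)$, or $c$ itself if $t=H$. For a given $w$ there are at most $H(q-1)$ such labels, and they are the same for all agents. Thus

$$V^{loc}\le H(q-1)+dq^{-H}\le(H+1)\kappa .$$

Letting $M\to\infty$ proves the claim. ■

Adding steps without reward shows that $\Gamma_{cov}$ is nondecreasing in $H$. For $d\ge2$, apply Proposition 1 at horizon $\min\{H,\lceil\log_2d\rceil\}$. It follows that the upper bound in Theorem 1(a) is always tight within a factor $O(\log d)$.

### 3.2 Long Horizons

For long horizons, a different construction removes the logarithm. Its noise disorients the agents. A controller can still move them apart at constant speed, but on their own they can only diffuse.

**Proposition 2.** *Let $d\ge2$, $m=\lceil\log_2d\rceil$ and $0<\varepsilon\le1$. If $H-1\ge128\,\varepsilon^{-2}m^2\ln(4d^2m/\varepsilon)$, then $\Gamma_{cov}(d,H)\ge d/(1+\varepsilon)$.*

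**Proof.** Put $h=H-1$. A state is a point of $\mathbb Z_{2h}^m$, that is, a position on each of $m$ rings. All agents start at $0$, and actions lie in $\{-1,0,1\}^m$. For $t\ge1$, the noise $w^t$ consists of a uniform $\sigma^t\in\{\pm1\}^m$ and an independent uniform shift $\rho^t\in\mathbb Z_{2h}^m$. With coordinatewise products, the dynamics are

$$s^{t+1}=\sigma^t(s^t+a^t)+\rho^t.$$

Cut each ring into two arcs of $h$ positions. This divides the state space into $2^m$ cells. The only reward is the number of cells occupied at step $H$.

For the centralized policy, give the agents distinct $m$-bit names, one of them all zeros. On ring $j$, the agents whose $j$th bit is 0 play 0. The others move together, away from them. The noise preserves distances, so after $h$ moves the two groups are antipodal and lie in different arcs. All agents end in different cells, so $V^*=d$.

Fix deterministic local policies. Let $o^t$ be the position of an imaginary agent that always plays 0, and put $\theta^t=\prod_{\tau<t}\sigma^\tau$. By induction,

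$$s_i^H-o^H=\theta^H\Delta_i,\qquad\text{where }\ \Delta_i=\sum_{t=1}^{h}\theta^ta_i^t .$$

Conditional on all the signs, the states $s_i^2,\dots,s_i^H$ are independent and uniform. The action sequence of agent $i$ is therefore independent of the signs. The vectors $\theta^2,\dots,\theta^h$ are independent and uniform, and making $\theta^1$ uniform as well does not change the law of $|\Delta_{ij}|$. Hoeffding's inequality gives

$$\Pr[|\Delta_{ij}|>r]\le2e^{-r^2/(2h)}.$$

Call ring $j$ *critical* if $o_j^H$ is within distance $r$ of the other arc. Since $o^H$ is uniform, the rings are critical independently, each with probability at most $2r/h$. If all $|\Delta_{ij}|\le r$, the agents' cells can differ only on critical rings. Hence

$$V^{loc}\le(1+2r/h)^m+2d^2m\,e^{-r^2/(2h)}.$$

Take $r=\sqrt{2h\ln(4d^2m/\varepsilon)}$. The second term equals $\varepsilon/2$. The assumption on $H$ gives $2rm/h\le\varepsilon/4$, so the first term is at most $e^{\varepsilon/4}\le1+\varepsilon/2$. ■

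## 4 Approaches

We give two ways to obtain local policies. The first is an efficient planner for all monotone submodular rewards. The second converts a given centralized policy, and it attains the exact constant for coverage rewards.

### 4.1 Menu Greedy

Like the usual greedy algorithm, the planner treats the agents one at a time. In each state, however, it keeps a *menu* of $k$ actions whose futures complement one another. At run time the agent plays a uniformly random entry of the menu.

Two ingredients are familiar. Greedy selections serve as summaries in distributed submodular maximization (Mirzasoleiman et al. 2013; Indyk et al. 2014). Trajectory trees and PEGASUS evaluate many action sequences on one draw of the noise (Kearns, Mansour and Ng 1999; Ng and Jordan 2000). We combine the two in a backward recursion whose losses telescope along every centralized trajectory.

Let $B_j$ be the trajectory of agent $j$ under its planned policy in a *background run*. This run uses an independent copy of the whole of $w$ and fresh random bits. Subscripts such as ${<}i$ or $J$ denote unions over sets of agents. The law of $B_{<i}$ is fixed once agents $1,\dots,i-1$ have been planned.

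Fix agent $i$, and let $M^t(s)$ be its menu in state $s$ at step $t$. A menu is a list of $k$ actions, with repetitions allowed. Define random sets of nodes, called *cones*, by

$$Y^t(s,a)=\{(i,t,s,a)\}\cup Y^{t+1}\big(g_i^t(s,a,w^t)\big),\qquad Y^t(s)=\bigcup_{a\in M^t(s)}Y^t(s,a),$$

where the term $Y^{H+1}(\cdot)$ is empty. Cones at step $t$ depend only on $w^t,\dots,w^{H-1}$. For $C\subseteq A_i$, put

$$Q^t(s,C)=\mathbb E\,F\Big(\bigcup_{a\in C}Y^t(s,a)\ \Big|\ B_{<i}\Big).$$

This function is monotone and submodular in $C$. It involves only the menus of later steps.

**Algorithm 1:** MENUGREEDY$(k,\eta)$

```
1: for i = 1, ..., n do
2:   for t = H, ..., 1 and all s in S_i do
3:     M ← empty list
4:     repeat k times
5:       append to M an action a whose gain
         Q^t(s, M ∪ {a}) − Q^t(s, M) is within η of the largest
6:     M^t(s) ← M
7:     π_i^t(s) ← uniform distribution on the k entries of M
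8: return π
```

Let $Y_i=Y^1(s_i^1)$ be the full cone of agent $i$. Let $P_i$ be its trajectory under $\pi$, and let $O_i$ be its trajectory under an arbitrary centralized policy. All three are evaluated on the same noise $w$, and the policies use independent random bits. We write $Y,P,O,B$ for the unions over all agents. The analysis has three steps.

**Step 1:** Given the cone $Y_i$, the trajectory $O_i$ has little marginal value (Proposition 3).

**Step 2:** The value of the cones can be charged to $V(\pi)$ (Proposition 4).

**Step 3:** The menu size $k$ balances the two losses (Proposition 5).

**Proposition 3.** *Let $m_i=\mathbb E F(O_i\mid Y_i\cup B_{<i})$. Then*

$$k\,m_i\ \le\ (k-1)\,m_i+\mathbb EF(O_i\mid B_{<i})\ \le\ \mathbb EF(Y_i\mid B_{<i})+kH\eta .$$

**Proof.** The first inequality is submodularity. For the second, define

$$U^t(s)=Q^t(s,M^t(s)),\qquad \ell_i^t(s,a)=\mathbb EF\big(Y^t(s,a)\mid Y^t(s)\cup B_{<i}\big),$$

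with $U^{H+1}=0$. Thus $\ell_i^t(s,a)$ is the gain from adding $a$ to the finished menu.

Fix any action $a$. The first menu entry gains at least $Q^t(s,\{a\})-\eta$. By submodularity, each later entry gains at least $\ell_i^t(s,a)-\eta$. Hence

$$(k-1)\,\ell_i^t(s,a)\le U^t(s)-Q^t(s,\{a\})+k\eta.\tag{2}$$

Let $e^t=(i,t,s^t,a^t)$ be the nodes of $O_i$, and put $O^t=\{e^t,\dots,e^H\}$. We have $Y^t(s^t,a^t)=\{e^t\}\cup Y^{t+1}(s^{t+1})$. So (1) and submodularity give, for every outcome,

$$F\big(O^t\mid Y^t(s^t)\cup B_{<i}\big)\le F\big(Y^t(s^t,a^t)\mid Y^t(s^t)\cup B_{<i}\big)+F\big(O^{t+1}\mid Y^{t+1}(s^{t+1})\cup B_{<i}\big).$$

The last term is zero when $t=H$. The pair $(s^t,a^t)$ is independent of $(w^t,\dots,w^{H-1},B)$, because the controller sees only past noise. The first term on the right therefore has expectation $\mathbb E\,\ell_i^t(s^t,a^t)$. Summing over $t$ gives

$$m_i\le\sum_t\mathbb E\,\ell_i^t(s^t,a^t).\tag{3}$$

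The same independence, together with the additivity of $F$ over steps, gives

$$\mathbb E\,Q^t(s^t,\{a^t\})=\mathbb EF(\{e^t\}\mid B_{<i})+\mathbb E\,U^{t+1}(s^{t+1}).$$

Evaluate (2) at $(s^t,a^t)$, take expectations and sum over $t$. The terms $U^t$ telescope, and (3) yields

$$(k-1)\,m_i\le\mathbb E\,U^1(s^1)-\mathbb EF(O_i\mid B_{<i})+kH\eta .$$

Finally, $\mathbb E\,U^1(s^1)=\mathbb EF(Y_i\mid B_{<i})$. ■

**Proposition 4.** *If the noise is $d$-local, then*

$$\sum_i\mathbb EF(Y_i\mid P_{<i})\le k^H\,V(\pi),\qquad\sum_i\mathbb EF(Y_i\mid B_{<i})\le(k^H+d-1)\,V(\pi).$$

**Proof.** Let $v_i=\mathbb EF(P_i\mid P_{<i})$, so that $\sum_iv_i=V(\pi)$.

Each $c\in\{1,\dots,k\}^H$ defines a trajectory of agent $i$, obtained by playing entry $c_t$ of the current menu at step $t$. The cone $Y_i$ is the union of these $k^H$ trajectories. The trajectory $P_i$ is the one given by a uniform $c$ that is independent of $(w,P_{<i})$. Subadditivity gives $\mathbb EF(Y_i\mid P_{<i})\le k^Hv_i$, which proves the first inequality.

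For the second, write $J=J(i)$. The cone $Y_i$ is a function of $\xi_i$. The set $P_J$ is a function of $(\xi_j)_{j\in J}$ and of private random bits. So $Y_i$ and $P_J$ are independent, and $(Y_i,P_J)$ has the same law as $(Y_i,B_J)$. By submodularity and (1),

$$\mathbb EF(Y_i\mid B_{<i})\le\mathbb EF(Y_i\mid P_J)\le\mathbb EF(P_{N(i)}\mid P_J)+\mathbb EF(Y_i\mid P_{<i}).$$

Add the agents of $N(i)$ to $J$ in increasing order. When $j$ is added, all agents before $j$ are already present. Hence $\mathbb EF(P_{N(i)}\mid P_J)\le\sum_{j\in N(i)}v_j$. In the sum over $i$, each $v_j$ occurs at most $d-1$ times. ■

For the running time we assume a value oracle for $R$ and a simulator. The simulator samples $w$ and evaluates the maps $g_i^t$ on that sample at any states and actions we choose.

**Proposition 5.** *Let the noise be $d$-local.*

*(a) With $k=1$, Algorithm 1 satisfies $V^*\le(d+1)V(\pi)+nH\eta$.*

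*(b) With $k=\lfloor d^{1/(H+1)}\rfloor$, it satisfies $V^*\le6d^{H/(H+1)}V(\pi)+nH\eta$.*

*(c) Suppose every $R^t$ takes values in $[0,1]$. Then either version can be run with $nH\eta=\varepsilon$ and failure probability at most $\delta$, in time polynomial in $n$, $H$, $\max_i|S_i||A_i|$, $1/\varepsilon$ and $\log(1/\delta)$.*

**Proof.** Let $O$ come from an optimal centralized policy. Note that $\mathbb EF(B)=\mathbb EF(P)=V(\pi)$.

(a) Propositions 3 and 4 with $k=1$ give

$$V^*\le\mathbb EF(B)+\sum_i\mathbb EF(O_i\mid B_{<i})\le V(\pi)+d\,V(\pi)+nH\eta .$$

(b) By subadditivity and (1),

$$F(O)\le F(P\cup B)+\sum_iF(O_i\mid P\cup B)\le F(P)+F(B)+\sum_i\Big[F(Y_i\mid P_{<i})+F(O_i\mid Y_i\cup B_{<i})\Big].$$

Take expectations and apply Propositions 3 and 4:

$$V^*\le\Big(2+k^H+\frac{k^H+d-1}{k}\Big)V(\pi)+nH\eta .$$

With $\kappa=d^{1/(H+1)}$ we have $\kappa/2\le k\le\kappa$. The factor is therefore at most $2+4\kappa^H\le6\kappa^H$.

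(c) The algorithm needs at most $nHk\max_i|S_i||A_i|$ gains, and $k\le n$. Each gain is the mean of a random variable with values in $[0,H]$. One sample of it requires a background run, an independent draw of $w$, the relevant cones and $2H$ oracle calls. A cone has at most $H|S_i||A_i|$ distinct nodes and is computed one step at a time.

Estimate each gain to within $\eta/2$ from fresh samples, and select the largest estimate. By Hoeffding's inequality and a union bound, polynomially many samples make every selection valid with probability at least $1-\delta$. ■

Taking $\eta=0$ proves the upper bound in Theorem 1(a). We make three remarks.

1. With $k=1$, Algorithm 1 is sequential greedy planning that treats an agent's noise as independent of its teammates'. This can lose a factor of order $d$ in a single step. In the construction of Proposition 1, take $H=1$ and $q=d$. All actions tie, and always selecting the first position earns at most 2.
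2. When $d=n$ we may take every $J(i)$ empty, and the proofs remain valid with $B=\emptyset$. The agents can then plan separately. None of them needs to know how its noise is correlated with that of the others.
3. Suppose the available actions depend on the state, and no trajectory meets more than $h\ge1$ states that offer a choice. Each trajectory in a cone is then followed with probability at least $k^{-h}$. Choosing $k=\lfloor d^{1/(h+1)}\rfloor$ gives the ratio $6d^{h/(h+1)}$, whatever the horizon.

The menus also give an *a posteriori* bound. Unlike the online bound of Kumar et al. (2017), it remains valid against centralized control under common noise. It does not require knowing $d$.

**Proposition 6.** *For any menus, let $\delta_i$ be the optimal value of agent $i$'s own MDP with rewards $\ell_i^t$. Then*

$$V^*\le\mathbb EF(Y\cup B)+\sum_i\delta_i .$$

**Proof.** Submodularity gives $V^*\le\mathbb EF(Y\cup B)+\sum_im_i$. Inequality (3) did not use the greedy rule. Under a centralized policy, the law of $s_i^{t+1}$ given the joint history is $T_i^t(s_i^t,a_i^t,\cdot)$. By backward induction, the right side of (3) is therefore at most $\delta_i$. ■

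### 4.2 Imitation to Exploit Coverage

The *imitation* of a centralized policy $\mu$ is the local Markov policy

$$\pi_i^t(a\mid s)={\Pr}_\mu[a_i^t=a\mid s_i^t=s],$$

played with independent private bits. It is arbitrary at states of probability zero. By induction on $t$, each pair $(s_i^t,a_i^t)$ has the same law under $\mu$ and $\pi$. This is the classical construction of Derman and Strauch (1966). The joint laws can be very different.

**Proposition 7.** *Fix $H$. For $d$-local noise and a coverage reward, every centralized policy $\mu$ and its imitation $\pi$ satisfy*

$$V(\mu)\le(1+o(1))\,\frac{d^{H/(H+1)}}{H+1}\,V(\pi).$$

*The term $o(1)$ depends only on $d$ and $H$, and it vanishes as $d\to\infty$.*

**Proof.** Both values are linear in the reward, and $\pi$ does not depend on it. So it suffices to treat one term $\mathbf 1[X\cap C\ne\emptyset]$ at one step. An earlier step is an instance with a shorter horizon, for which the bound has lower order. We therefore take the step to be $H$.

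Say that agent $i$ *hits* if $(i,s_i^H,a_i^H)\in C$. The *first* agent to hit is the one with the smallest index. Let $p^*$ and $p$ be the probabilities that some agent hits under $\mu$ and under $\pi$. For $d\ge2$, put

$$\kappa=d^{1/(H+1)},\qquad L=\kappa^{1+1/(2H)},\qquad\alpha=L/d,\qquad\beta=L^H/d=\kappa^{-1/2}.$$

Then $\alpha\le\beta<1$. We must show that $p^*\le(1+o(1))\,dp/((H+1)\kappa)$. This is immediate if $p\ge(H+1)\kappa/d$, so we may assume $p=o(1)$.

Let $u_i^t(s)$ be the probability, given $w^t,\dots,w^{H-1}$, that agent $i$ hits when it follows $\pi$ from state $s$ at step $t$. Under either policy, put $x_i^t=u_i^t(s_i^t)$ for $1\le t\le H$, and let $x_i^{H+1}$ be the indicator that $i$ hits. We use two facts.

- **(A)** The pair $(x_i^t,x_i^{t+1})$ has the same law under $\mu$ and $\pi$. Indeed, it is a function of $(s_i^t,a_i^t)$ and of $w^t,\dots,w^{H-1}$, and these two are independent under both policies.
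- **(B)** Under $\pi$, conditional on $w$, the agents are independent and each sequence $x_i^1,\dots,x_i^{H+1}$ is a nonnegative martingale.

The variable $x_i^1$ is a function of $\xi_i$ alone. Define

$$z=\sum_ix_i^1,\qquad y_i=\min(1,L^Hx_i^1),\qquad\Phi=\sum_i\mathbb E\,y_i,\qquad\Psi=\mathbb E\min(1,\beta z).$$

By (B),

$$p=\mathbb E\Big[1-\prod_i(1-x_i^1)\Big]\ge\mathbb E\big[1-e^{-z}\big]\ge\mathbb E\,\frac z{1+z}.\tag{4}$$

In particular, $\Psi\le2p$.

**Step 1: Bounding $\Phi$.** Work under $\pi$. The event that no agent of $J(i)$ hits has probability at least $1-p$ and is independent of $y_i$. On this event, either no agent before $i$ hits, or the first agent to hit lies in $N(i)$.

By (B), the former case contributes at most $L^H\Pr[i\text{ is the first to hit}]$ to the expectation of $y_i$. These terms sum to $d\beta p$. For any outcome, the latter case holds for at most $d-1$ indices $i$. Their values $y_i$ sum to at most $\min(d,L^Hz)=d\min(1,\beta z)$. Hence $(1-p)\Phi\le d(\beta p+\Psi)$, and so

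$$\Phi\le d\,\Psi+o(dp)=O(dp).\tag{5}$$

**Step 2: Hits with a jump.** Put $x_i^0=1/d$. Say that $i$ *jumps* at $t\in\{0,\dots,H\}$ if $x_i^{t+1}>Lx_i^t$. Under $\mu$, consider the first agent $i$ to hit, and suppose that its last jump is at $t$.

If $t=0$, then $z>\alpha$. By (4), this has probability at most $2p/\alpha=2dp/L$.

If $t\ge1$, then $x_i^{t+1}\ge\max(Lx_i^t,L^{1-H})$, because $x_i^{H+1}=1$ and there is no later jump. By (A), we may compute the probability of this inequality under $\pi$. The inequalities of Markov and Jensen bound it by

$$\frac1L\,\mathbb E\min(1,L^Hx_i^t)\le\frac1L\,\mathbb E\,y_i .$$

Sum over $i$ and $t$. By (5), hits with a jump contribute at most $(2dp+H\Phi)/L=o(dp/\kappa)$ to $p^*$.

**Step 3: Hits without a jump.** Let $Z_i$ indicate that, under $\mu$, agent $i$ is the first to hit and never jumps. In that case

$$x_i^t\in I_t:=[L^{t-H-1},\ L^t/d]\qquad\text{for }1\le t\le H.$$

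The $H+1$ ratios $x_i^{t+1}/x_i^t$ with $0\le t\le H$ then have product $d$. By the AM–GM inequality, their sum is at least $(H+1)\kappa$. The ratio at $t=0$ is $dx_i^1\le d\min(z,\alpha)$, and at most one $Z_i$ is nonzero. Therefore

$$(H+1)\kappa\sum_i\mathbb E_\mu Z_i\le d\,\mathbb E\min(z,\alpha)+\sum_i\sum_{t=1}^H\mathbb E_\mu\Big[\frac{x_i^{t+1}}{x_i^t}\ ;\ x_i^t\in I_t\Big].\tag{6}$$

By (A) and (B), each term of the double sum equals $\Pr_\pi[x_i^t\in I_t]$.

These events are almost disjoint for different $t$. The maximal inequality says that a nonnegative martingale started at $x$ reaches level $c$ with probability at most $x/c$. So, given $x_i^t\in I_t$, the probability that $x_i^{t'}\in I_{t'}$ for some later $t'$ is at most $(L^t/d)/L^{t-H}=\beta$. Partitioning by the last $t$ with $x_i^t\in I_t$, and using the maximal inequality once more,

$$(1-\beta)\sum_t{\Pr}_\pi[x_i^t\in I_t]\le{\Pr}_\pi\big[\max_tx_i^t\ge L^{-H}\big]\le\mathbb E\,y_i .$$

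With (5), the right side of (6) is thus at most

$$d\,\mathbb E\big[\min(z,\alpha)+\min(1,\beta z)\big]+o(dp).$$

Finally, for all $z\ge0$,

$$\min(z,\alpha)+\min(1,\beta z)\le(1+\beta)^2\frac z{1+z}.$$

This holds at $z=0$, $z=\alpha$ and $z=1/\beta$, because $\alpha\le\beta$. The left side is linear between these points and constant afterwards, while the right side is concave and increasing. By (4), the right side of (6) is at most $(1+o(1))\,dp$. Dividing by $(H+1)\kappa$ and adding Step 2 completes the proof. ■

Propositions 1 and 7 give Theorem 1(b). Propositions 2 and 5(a), with $\varepsilon$ tending to zero slowly enough, give Theorem 1(c).

### 4.3 Selfish Agents

The bounds carry over to the competitive model by the argument of Vetta (2002). Suppose that at each step every agent's private reward is at least its marginal contribution, and that the private rewards sum to at most $R^t$.

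**Proposition 8.** *With $d$-local noise, every Nash equilibrium in local, independently randomized policies has value at least $V^*/(2\Gamma(d,H))$.*

**Proof.** Let $X_i$ be the equilibrium trajectories, and let $X_i'$ be those of an optimal deterministic local joint policy on the same noise. A deviation by agent $i$ leaves the other trajectories $X_{-i}$ unchanged. Its equilibrium payoff is therefore at least $\mathbb EF(X_i'\mid X_{-i})$. Summing over $i$,

$$\mathbb EF(X)\ge\sum_i\mathbb EF(X_i'\mid X)\ge V^{loc}-\mathbb EF(X).$$

So the equilibrium value is at least $V^{loc}/2$. ■

Proposition 1 bounds all local policies, including equilibria. The order $d^{H/(H+1)}$ is therefore tight here as well, for fixed $H$.

## 5 Limits of the Results

Independence of the noise across time cannot be dropped. Let $n\ge2$ and $H=2$. Give the agents independent uniform starting states in $\mathbb Z_m$, and let $c$ be their sum. Actions lie in $\mathbb Z_m$. An agent that plays $c$ moves to a fresh random label, and all other agents move to one common random label. The reward counts distinct labels. Each agent alone still faces an MDP. As the label set grows, the centralized value tends to $n$, while local policies earn at most $1+n/m$. So a persistent hidden variable can cost a factor arbitrarily close to $n$ within two steps.

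Our lower bounds place no limit on the number of local states, which in Proposition 1 is exponential in $q$. We also leave two constants undetermined. For general submodular rewards and fixed $H$, the leading constant lies between $1/(H+1)$ and $6$. For horizons that grow with $d$ but are $O(\log^3d)$, our upper and lower bounds differ by a factor $O(\log d)$.
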